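\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{;}{a}{}{,}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EW}{\mathsf{E}_W}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\newenvironment{proofof}[1]{\medskip\noindent\textbf{Proof of #1:}}{\hfill$\Box$\medskip}
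\allowdisplaybreaks

\begin{document}

\title{Exact Recovery from Partial Observations of Fractional Ornstein-Uhlenbeck Processes: a Transition at Hurst Parameter $H=\frac14$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a complex or multi-dimensional Ornstein-Uhlenbeck process driven by isotropic fractional noise, and let $f$ be a known smooth map. We ask which functions of the state can be recovered exactly from a noise-free record of $f(X)$ on a finite time interval. For $H>\frac14$ we give the full answer near every point of an open dense set: they are the functions determined by $f$ and by iterating the operation $(g,g')\mapsto\nabla g\cdot\nabla g'$. For $H\le\frac14$ we show that the contraction of derivatives of $f$ along any connected loopless multigraph with $n$ vertices and $N$ edges can be recovered when $H(2N-n)\le\frac12$. Consequently, for small $H$ a polynomial $f$ determines the state up to the isometries that preserve $f$, and $H\le\frac14$ suffices in degree two. We exhibit a scalar observation of the complex process, defined on a planar domain, that determines the path in this domain if and only if $H\le\frac14$.
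\end{abstract}

\noindent\textbf{AMS classification:} 60G22; 60G30; 60G35; 62M09

\section{Introduction and main results}

Inference for equations driven by fractional Brownian motion (fBm) is mostly developed for a fully observed state. In more than one dimension one often records only a function of the state, such as an amplitude, a phase or a few intensities. The first statistical question is then how much of the state the record contains. We show that the answer depends on the Hurst parameter and changes at $H=\frac14$.

Our starting point is the complex fractional Ornstein-Uhlenbeck process
\begin{equation}\label{cou}
\dif Z_t=-\gamma Z_t\,\dif t+\dif\zeta_t,\qquad \zeta=\frac{B^1+\mi B^2}{\sqrt2},
\end{equation}
where $B^1,B^2$ are independent fBms. The least squares estimator of $\gamma$ was studied in \cite{chw} for $H\in[\frac12,\frac34)$ and in \cite{aacz} for $H\in(\frac14,\frac12)$. The latter paper also finds that the estimator is undefined for $H\le\frac14$, although the real-valued case has no such restriction (\cite{hnz}). This reflects the divergence of L\'evy's area (\cite{cq}), and it concerns one particular statistic. One may ask whether the information in multi-dimensional data also changes at $\frac14$. It does, and in the favourable direction: for $H\le\frac14$ a partial record can reveal coordinates that are hidden for every $H>\frac14$.

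The question depends only on null sets, so we work under the following hypothesis. Let $I=[t_0,t_0+T]$ with $T>0$, let $B$ be a $d$-dimensional fBm with Hurst parameter $H$, and let $\xi$ be an independent standard Gaussian vector.
\begin{description}
\item[(E)] $X$ is a continuous $\R^d$-valued process on $I$, and its law is equivalent to that of $\xi+cB_{\cdot-t_0}$ for a constant $c>0$.
\end{description}
When $t_0>0$, this holds for \eqref{cou} and for every solution of $\dif X_t=-AX_t\dif t+c\,\dif B_t$ started from a point (Lemma~\ref{lem.equiv}). It also holds for nonlinear drifts to which the fractional Girsanov theorem applies. We regard $H$ and $c$ as known. The drift need not be known.

\begin{definition}
Let $U\subset\R^d$ be open and let $f:U\to\R^m$ be smooth. A continuous function $g$ on $U$ is \emph{observable from $f$ on $U$} if, for every $t\in I$, the variable $g(X_t)$ coincides with a Borel functional of the path $(f(X_s))_{s\in I}$, almost surely on the event $\{X(I)\subset U\}$.
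\end{definition}

Write $\Gamma(g,g')=\nabla g\cdot\nabla g'$. Let $\mathcal A$ be the smallest set of functions on $U$ that contains the components of $f$ and is closed under $\Gamma$. Its elements can be read off from iterated quadratic variations. We write $x\sim x'$ if all elements of $\mathcal A$ agree at $x$ and $x'$. A point is \emph{regular} if the dimension of the span of $\{\nabla g(x):g\in\mathcal A\}$ is constant near it. This dimension is lower semicontinuous, so the regular points form an open dense set. Our main result is that for $H>\frac14$ no statistic recovers more than quadratic variations do.

\begin{theorem}\label{thm.main}
Assume (E) and $H\in(\frac14,1)$. Let $V$ be a suitably small neighbourhood of a regular point or, if $f$ is real analytic, any open set of regular points. A continuous function $g$ is observable from $f$ on $V$ if and only if $g(x)=g(x')$ for all $x,x'\in V$ with $x\sim x'$.
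\end{theorem}

\begin{remark}
For Brownian noise, the role of quadratic variation in noise-free filtering is studied in \cite{jl} and \cite{ckx}; see also \cite{cd}. \cite{cc} relate the identification of the whole state of a diffusion to the absence of symmetries of $f$. We know of no such description for $H\ne\frac12$.
\end{remark}

The difficult part of Theorem~\ref{thm.main} is the impossibility statement. Near a regular point, finitely many elements of $\mathcal A$ form a map $\pi$ whose matrix $\Gamma(\pi_j,\pi_k)$ is a function of $\pi$. We must show that the path $\pi(X)$ cannot separate two points in one fibre. The next proposition does this, and it allows two different maps.

\begin{proposition}\label{prop.key}
Let $H\in(\frac14,1)$. For $i=0,1$ let $X^i$ satisfy (E) in dimension $d_i$, with the same $c$ and $I$, and let $\pi^i:V^i\to\R^r$ be smooth on a neighbourhood $V^i$ of a point $x^i$. Suppose that $\pi^0(x^0)=\pi^1(x^1)$ and
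\begin{equation}\label{submersion}
\Gamma(\pi^i_j,\pi^i_k)=a_{jk}\circ\pi^i\quad\text{on }V^i,\qquad i=0,1,
\end{equation}
for one smooth positive definite matrix function $a$. Then the measures $\PP\big(\pi^i(X^i)\in\cdot\,,\ X^i(I)\subset V^i\big)$, $i=0,1$, are not mutually singular.
\end{proposition}

For $H=\frac12$ the image $\pi(X)$ is an It\^o process with diffusion matrix $a$, and one has L\'evy's characterization and Girsanov's theorem. For $H\neq\frac12$ this structure is lost: even the stochastic integral part of $|B|$ is not an fBm (\cite{hn}). We instead blur $\pi(X)$ by a Gaussian noise that resolves the time scale $1/\ell$, and expand the conditional mean of $\pi(X)$ to second order. The expansion turns out to involve only $a$. The identity of \cite{gsv} between mutual information and estimation error then bounds the information that each scale carries about the index $i$. The bound is integrable in $\ell$ when $H>\frac14$. Approximating a small-noise filter by integration by parts is an idea that goes back to \cite{picard86}.

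We turn to $H\le\frac14$. Let $\GG$ be a connected multigraph without loops on the vertices $1,\dots,n$, where $n\ge2$. For smooth functions $g_1,\dots,g_n$, put the tensor $\nabla^{\deg(j)}g_j$ at the vertex $j$ and contract one pair of indices along each edge. Denote the resulting function by $\GG(g_1,\dots,g_n)$. A single edge gives $\Gamma$. The double edge and the path on four vertices give
\begin{equation}\label{ordertwo}
\tr(\nabla^2g_1\nabla^2g_2)\qquad\text{and}\qquad \nabla g_1^{\top}\,\nabla^2g_2\,\nabla^2g_3\,\nabla g_4 .
\end{equation}

\begin{theorem}\label{thm.graph}
Assume (E) and $H\in(0,\frac14]$. Let $\GG$ be as above, with $n$ vertices and $N$ edges, and suppose that $H(2N-n)\le\frac12$. If $g_1,\dots,g_n$ are smooth and observable from $f$ on $U$, then so is $\GG(g_1,\dots,g_n)$. In particular this holds for both functions in \eqref{ordertwo} for every $H\le\frac14$.
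\end{theorem}

\begin{remark}
The double edge is closely related to the deterministic term in weighted quadratic variations of one-dimensional fBm, found by \cite{nourdin} for $H<\frac14$. At $H=\frac14$ that term is accompanied by a Gaussian fluctuation of the same size (\cite{nr}). We remove such fluctuations by averaging over scales.
\end{remark}

Let $\mathrm{Sym}(f)$ be the group of Euclidean isometries $S$ of $\R^d$ with $f\circ S=f$. These symmetries are an obvious obstruction to recovery. For rough noise and polynomial $f$ there is no other.

\begin{theorem}\label{thm.poly}
Assume (E), and let $f:\R^d\to\R^m$ be polynomial. There is $H_0>0$, depending only on $d$, $m$ and the degree of $f$, such that for $H\le H_0$ a continuous function is observable from $f$ on $\R^d$ if and only if it is invariant under $\mathrm{Sym}(f)$. If the degree is at most two, one can take $H_0=\frac14$.
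\end{theorem}

The following examples show that $\frac14$ cannot be improved, either in Theorem~\ref{thm.main} or in the quadratic case of Theorem~\ref{thm.poly}.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] Let $Z$ solve \eqref{cou}, with any $\gamma$ and any starting point, and let $t_0>0$. On $U=\{|z|>1\}\setminus(-\infty,-1)$ consider the shifted phase
\[
f(z)=\arg z+\int_1^{|z|}\sqrt{1-u^{-2}}\,\dif u .
\]
If $H\le\frac14$, the state $z$ is observable from $f$ on $U$. If $H>\frac14$, only functions of $f$ are observable.
\item[(ii)] Assume (E) with $d=16$. Let $f:\R^{16}\to\R^9$ be the octonionic Hopf map, which is quadratic, and let $U=\R^{16}\setminus\{0\}$. If $H\le\frac14$, the state is observable up to sign. If $H>\frac14$, every observable function is constant on the fibres of $f$, which are seven-dimensional spheres.
\end{enumerate}
\end{corollary}

\begin{remark}
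Theorem~\ref{thm.main} does not treat non-regular points, and Proposition~\ref{prop.key} does not assert equivalence of the two measures. For a general $f$ and $H\le\frac14$, we do not prove that Theorem~\ref{thm.graph} produces all observable functions, or that its thresholds below $\frac14$ are sharp.
\end{remark}

Section~\ref{sec.prelim} collects the Gaussian tools. Section~\ref{sec.mean} contains the expansion of the conditional mean and the proof of Proposition~\ref{prop.key}. Theorem~\ref{thm.main} is proved in Section~\ref{sec.above}, and the remaining results in Section~\ref{sec.below}. Two analytic estimates are left to the Appendix.

Throughout, $\beta=2H+1$ and $\br s=1+|s|$. The letter $C$ denotes constants that may differ between occurrences.

\section{Gaussian processes equivalent to fBm and mutual information}\label{sec.prelim}

Observability depends only on the measure class of $X$, so we may choose a convenient process in this class. Rescaling time and space, we may also give $I$ and $c$ any convenient values. This multiplies $\Gamma$ and each $\GG$ by a positive constant.

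\begin{lemma}\label{lem.equiv}
The following processes satisfy (E).
\begin{enumerate}
\item[(i)] The solution of $\dif X_t=-AX_t\dif t+c\,\dif B_t$ with deterministic $X_0$, for any matrix $A$, when $t_0>0$.
\item[(ii)] For $H<\frac12$, the centered stationary Gaussian process on $[0,1]$ with independent components and covariance $\frac32-\frac12|t|^{2H}$. Here $c=1$.
\item[(iii)] For $L\ge1$ and $x\in\R^d$, the restriction to $[0,1]$ of $x+M^L$, where $M^L$ is the centered Gaussian process on $\R/2\pi\mathbb Z$ with independent components and covariance
$\frac1{2\pi}\sum_{k\in\mathbb Z}(L^2+k^2)^{-\beta/2}e^{\mi kt}$.
Here $c=c_H$ depends only on $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Cameron-Martin space of $\xi+B$ on a compact interval is the $L^2$-Sobolev space $\mathcal S$ of order $\beta/2$. That of $B$ is the subspace of functions vanishing at $0$; see \cite{picard11}. Note also that a Gaussian process on $I$ with the increments of $cB$ satisfies (E) if its initial value is nondegenerate given these increments.

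(i) Integration from $0$ is a Hilbert-Schmidt operator without nonzero eigenvalues on the Cameron-Martin space of $B$. The Feldman-H\'ajek and Cameron-Martin theorems therefore show that $X$ and $X_0+cB$ have equivalent laws on $[0,t_0+T]$. A smooth function equal to $0$ at $0$ and to $1$ on $I$ is an admissible shift that moves $B_{t_0}$ and fixes the increments on $I$. Hence $B_{t_0}$ is nondegenerate given these increments.

(ii) The function $\frac12(1-|t|^{2H})_+$ is a covariance by P\'olya's criterion. Add an independent standard Gaussian constant to the corresponding process.

(iii) Constants are admissible shifts, so let $x=0$. By Kakutani's theorem we may replace the covariance by $1+\frac1\pi\sum_{k\ge1}k^{-\beta}\cos kt$. On $(-2\pi,2\pi)$ this is a smooth function minus $\frac12c_H^2|t|^{2H}$, with $c_H>0$. The Cameron-Martin space on $[0,1]$ is $\mathcal S$. Since $t^{2H}\in\mathcal S$, the covariance differs from that of $\xi+c_HB$ by an element of $\mathcal S\otimes\mathcal S$. The Feldman-H\'ajek theorem applies.
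\end{proof}

We use the Malliavin derivative $D$, the divergence $\delta$ and the spaces $\mathbb D^{1,p}$ as in \cite{nualart}. Directions $h$ are taken in the Cameron-Martin space, and $D_hF$ is the derivative of $F$ along $h$. We need the identities
\begin{equation}\label{malliavin}
\E[F\delta(h)]=\E[D_hF],\qquad F\delta(h)=\delta(Fh)+D_hF,
\end{equation}
and Meyer's inequality $\|\delta(h)\|_{L^p}\le C_p\|h\|_{\mathbb D^{1,p}}$.

We write $\mathcal I(\cdot\,;\cdot)$ for mutual information.

\begin{lemma}\label{lem.immse}
Let $\vartheta\in\{0,1\}$ be random and let $Y$ be a bounded random vector. Put $W_k=\lambda_kY_k+\sqrt{\lambda_k}\,\xi_k$, where $\lambda_k\ge0$ and the $\xi_k$ are standard Gaussian variables, independent of each other and of $(\vartheta,Y)$. Then
\[
\frac{\partial}{\partial\lambda_k}\mathcal I(\vartheta;W)=\frac12\,\E\big|\E[Y_k\mid W,\vartheta]-\E[Y_k\mid W]\big|^2 .
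\]
\end{lemma}

\begin{proof}
The scalar identity of \cite{gsv}, applied conditionally on the other coordinates of $W$, reads $\partial_{\lambda_k}\mathcal I(Y;W)=\frac12\E|Y_k-\E[Y_k\mid W]|^2$. Apply it also conditionally on $\vartheta$, and use $\mathcal I(\vartheta;W)=\mathcal I(Y;W)-\mathcal I(Y;W\mid\vartheta)$.
\end{proof}

\section{The conditional mean under a small observation noise}\label{sec.mean}

In this section $H\in(\frac14,1)$ and we prove Proposition~\ref{prop.key}. Fix $\kappa\in(0,1)$ with
\begin{equation}\label{kappa}
\frac{1-2H}{2H}<\kappa<\frac{2-2H}{1+2H}.
\end{equation}
The left side is smaller than the right side exactly when $H>\frac14$. The two inequalities say that $2H(1+\kappa)>1$ and $H+\kappa\beta/2<1$.

\subsection{A localized model and its noisy observation}

We may assume that $I=[0,1]$, $c=c_H$ and $\pi^i(x^i)=0$. We carry out the same construction for $i=0,1$ and write $\pi=\pi^i$, $d=d_i$. Let $\mathcal B$ be the ball of a small radius $2\varepsilon$ about $x^i$. After modifying $\pi$ outside $\mathcal B$ and $a$ away from $0$, we may assume that $\pi\in C_c^\infty(\R^d;\R^r)$, that $a$ is positive definite on $\R^r$ and constant outside a compact set, and that \eqref{submersion} holds on $\mathcal B$. Let $J$ be the Jacobian matrix of $\pi$, and put
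\[
\Pi=\Id-J^\top a(\pi)^{-1}J,\qquad b=\big(\tr(\Pi\,\nabla^2\pi_l)\big)_{l\le r}.
\]
On $\mathcal B$, the matrix $\Pi$ is the orthogonal projection onto $\ker J$. Differentiating \eqref{submersion} gives, on $\mathcal B$,
\begin{equation}\label{christoffel}
2\,\nabla^2\pi_l[\nabla\pi_j,\nabla\pi_k]=\sum_{q}\big(a_{jq}\partial_qa_{kl}+a_{kq}\partial_qa_{jl}-a_{lq}\partial_qa_{jk}\big)\circ\pi .
\end{equation}
Thus these second derivatives are functions of $\pi$ determined by $a$. The same is true of $\Delta\pi-b=\sum_{j,k}(a^{-1})_{jk}\nabla^2\pi[\nabla\pi_j,\nabla\pi_k]$. The remaining second derivatives depend on the model, and we must show that they do not contribute.

Let $L$ be large. The components of $M^L_0$ have variance $v_L\le CL^{-2H}$. Since $J(x^i)$ is onto, there is a point $x$ with $|x-x^i|<\varepsilon$ and
\begin{equation}\label{centering}
\pi(x)+\tfrac12v_L\,b(x)=0 .
\end{equation}
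Put $X=x+M^L$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\varepsilon/2]$ and to $0$ on $[\varepsilon,\infty)$, with $|\chi'|^p\le C_p\chi^{p-1}$ for every $p\ge1$. For example, let $\chi$ be positive on $[0,\varepsilon)$ and equal to $e^{-1/(\varepsilon-u)}$ near $\varepsilon$. Define
\[
\Phi=\chi(\|X-x\|_\infty),\qquad \dif\mathsf P=\Phi\,\dif\PP/\E\Phi .
\]
Under $\mathsf P$ the loop $X$ is stationary and stays in $\mathcal B$. Dudley's bound gives $\|M^L\|_\infty\to0$ in probability, so $\mathsf P\le2\PP$ for large $L$.

Fix an even smooth function $\varphi$, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. We identify a function of the frequency $k$ with the corresponding Fourier multiplier. For $\ell\ge L$ put
\begin{equation}\label{channel}
\lambda_\ell(k)=(\ell^\beta-L^\beta)\varphi(k/\ell),\qquad W^\ell=\lambda_\ell\,\pi(X)+\eta^\ell,
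\end{equation}
where $\eta^\ell$ is centered Gaussian, independent of $X$, with covariance operator $\lambda_\ell$ on $L^2(\R/2\pi\mathbb Z;\R^r)$. The observation $W^\ell$ is a trigonometric polynomial.

Now fix $\ell$ and stretch time by the factor $\ell$, so that all processes live on $\T=\R/2\pi\ell\mathbb Z$. Put
\[
\sigma=\ell^{-H},\qquad R_*=\ell/L,\qquad \mu=R_*^{-\beta},\qquad \omega(k)=(R_*^{-2}+k^2)^{\beta/2},\qquad \lambda=(1-\mu)\varphi .
\]
After dividing the observation by $\ell^\beta\sigma$, the model reads
\[
X=x+\sigma M,\qquad Y=\pi(X)/\sigma,\qquad W=\lambda Y+\eta .
\]
Here $\eta$ has covariance operator $\lambda$, and under $\PP$ the components of $M$ have covariance operator $\omega^{-1}$. Let $\varrho$ be their covariance function and $\HH$ their Cameron-Martin space, with $\|\psi\|_\HH^2=\int_\T\psi\,\omega\psi$. We write $M(\psi)=\int_\T(\omega\psi)M\in\R^d$ for the Wiener integral. Note that $\sigma^2\varrho(0)=v_L\le C$ and $\varrho(0)\le CR_*^{2H}$.

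We write $\EW$ for conditional expectation given $W$ under $\mathsf P$. The notation $F=O(u)$ means that $\|F\|_{L^p(\mathsf P)}\le C_pu$ for all $p<\infty$, with constants independent of $L$, $\ell$ and the time variables. A function of $W$ is called \emph{common} if it is the same function in both models.

It is convenient to add a time $\infty$, with $M_\infty=0$, $X_\infty=x$ and $\br\infty=R_*$. For $s\in\R\cup\{\infty\}$ we then have
\[
z_s:=M_s-M_0=O(\br s^H),\qquad y_s:=Y_s-Y_0=O(\br s^H).
\]
By \eqref{centering},
\begin{equation}\label{yinfty}
Y_\infty=-\tfrac12\sigma\varrho(0)b(x),\qquad\text{so that}\qquad \mu Y_\infty=O(\sigma),\quad \mu Y_0=O(1).
\end{equation}
The kernel of $\varphi$ is a Schwartz function of integral one, and $\eta_0=O(1)$. Hence
$W_0-Y_0=(1-\mu)(\varphi Y-Y)_0-\mu Y_0+\eta_0=O(1)$.

Almost surely $|M|$ attains its maximum at a unique point $\tau\in\T$. This follows from \citet[Lemma 2.6]{kp}, applied to the Gaussian process $u\cdot M_t$, $|u|=1$, whose increments are nondegenerate. Consequently
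\begin{equation}\label{weight}
|D_h\log\Phi|\le\sigma\Lambda|h_\tau|,\qquad \Lambda:=|\chi'/\chi|(\|X-x\|_\infty)=O(1).
\end{equation}
By stationarity, $\tau$ is uniform on $\T$ and independent of $\Lambda$.

\begin{lemma}\label{lem.ibp}
Let $F$ and $h$ be functions of $(M,W)$, with values in $\R$ and $\HH^d$, that belong to every $\mathbb D^{1,p}$ for each fixed value of $W$. Let $D$ and $\delta$ act on $M$ with $W$ frozen, so that $\eta$ stands for $W-\lambda Y$. Then
\begin{equation}\label{ibp}
\EW\Big[F\Big(\delta(h)-\int_\T\eta_s\cdot J(X_s)h_s\,\dif s\Big)\Big]=\EW\big[D_hF+F\,D_h\log\Phi\big].
\end{equation}
\end{lemma}

\begin{proof}
By Bayes' formula, the conditional law of $M$ has a density with respect to its Gaussian law proportional to $\Phi\exp\big(\int_\T W\cdot Y-\frac12\int_\T Y\cdot\lambda Y\big)$. This function is bounded and Lipschitz in $M$. Since $D_hY_s=J(X_s)h_s$, the derivative of the exponent along $h$ is $\int_\T\eta\cdot J(X)h$. Apply \eqref{malliavin} to the product of $F$ and the density.
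\end{proof}

\subsection{Integration by parts across and along the fibres}

For a matrix $A$ in the range of $a$, let $G_A$ and $K_A$ be the kernels on $\R$ with Fourier transforms
\[
\widehat G_A=(\omega+\lambda A)^{-1},\qquad \widehat K_A=\lambda A\,\widehat G_A=\Id-\omega\widehat G_A .
\]
They are even and take values in the symmetric matrices. By Lemma~\ref{lem.kernel} they are bounded by $C\br s^{-1-\beta}$. The periodization $G_A^\circ$ on $\T$ obeys the same bound for $|s|\le\pi\ell$. Our first approximation to the conditional mean, and its error, are
\[
\bar Y_t=\int_\R G_{A_t}(s)A_tW_{t+s}\,\dif s,\quad\text{where }A_t=a(\sigma W_t),\qquad e_t=Y_t-\bar Y_t .
\]
Both $A_t$ and $\bar Y_t$ are common.

By stationarity we work at $t=0$. Write $G=G_{A_0}$, $J_0=J(X_0)$, $\Pi_0=\Pi(X_0)$ and $\pi''=\nabla^2\pi(X_0)$. Let $K(\dif s)$ be the matrix measure on $\R\cup\{\infty\}$ with density $K_{A_0}$ on $\R$ and an atom $\mu\widehat G(0)$ at $\infty$. Its total mass is $\Id$, because $\omega(0)=\mu$. Both $|K|(\dif s)$ and $|G(s)|\dif s$ are dominated by a deterministic measure $\nu$ with
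\begin{equation}\label{moments}
\int\br s^p\,\nu(\dif s)\le C_p\quad\text{for }0\le p<\beta .
\end{equation}
This range includes $p=3H$ and $p=1+H$. Substituting $W=\lambda Y+\eta$, we get
\begin{equation}\label{e0}
e_0=-\int K(\dif s)\,y_s+\mu\widehat G(0)Y_\infty-\int_\R G(s)A_0\eta_s\,\dif s=O(1).
\end{equation}

\begin{lemma}\label{lem.across}
We have
\begin{equation}\label{firsttwo}
\EW[e_s]=O(\sigma),\qquad \EW[e_se_t^\top]=A_tG^\circ_{A_t}(s-t)+O(\sigma).
\end{equation}
Moreover, up to an error of $L^2(\mathsf P)$-norm at most $C(\sigma^2+\sigma\ell^{-1/2})$,
\begin{equation}\label{second}
\EW[e_0]=\mu\widehat G(0)Y_\infty+\sigma\,\EW\big[G^\circ(0)\Delta\pi(X_0)-Q\big],
\end{equation}
where, writing $\pi''[z]$ for the derivative of $J$ at $X_0$ in the direction $z$,
\begin{equation}\label{Q}
Q=\frac12\int K(\dif s)\,\pi''[z_s,z_s]-\int_\R G(s)\Big(\nabla a(\sigma W_0)[Y_0-W_0]+J_0\,\pi''[z_s]^\top\Big)\eta_s\,\dif s .
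\end{equation}
\end{lemma}

\begin{proof}
Let $h$ run over the $r$ columns of $s\mapsto J_0^\top G^\circ(s)$. Let $S\in\R^r$ collect the corresponding variables $\delta(h)-\int_\T\eta\cdot J(X)h$. From $\omega\widehat G=\Id-\widehat K_{A_0}$ and \eqref{malliavin},
\[
S=-\int K(\dif s)\,J_0z_s-\sigma G^\circ(0)\Delta\pi(X_0)-\int_\R G(s)J_0J(X_s)^\top\eta_s\,\dif s .
\]
Since $J_0J_0^\top=a(\sigma Y_0)$, Taylor's formula gives
\begin{align*}
J_0z_s&=y_s-\tfrac\sigma2\,\pi''[z_s,z_s]+O(\sigma^2\br s^{3H}),\\
J_0J(X_s)^\top&=A_0+\sigma\nabla a(\sigma W_0)[Y_0-W_0]+\sigma J_0\,\pi''[z_s]^\top+O(\sigma^2\br s^{2H}).
\end{align*}
With \eqref{moments} and \eqref{e0}, we obtain
\[
S=e_0-\mu\widehat G(0)Y_\infty-\sigma G^\circ(0)\Delta\pi(X_0)+\sigma Q+O(\sigma^2).
\]
In particular $S=e_0+O(\sigma)$.

Apply \eqref{ibp} with $F=1$. Represent $\tau$ in $[-\pi\ell,\pi\ell]$. By \eqref{weight}, the term $D_h\log\Phi$ is at most $C\sigma\Lambda\br\tau^{-1-\beta}$. This is $O(\sigma)$, and its $L^2$-norm is at most $C\sigma\ell^{-1/2}$ because $\tau$ is uniform. This proves \eqref{second} and, by stationarity, the first part of \eqref{firsttwo}.

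Next let $F$ run over the coordinates of $e_s$, where $|s|\le\pi\ell$. As $\bar Y$ is a function of $W$, the derivatives $D_hF$ form the matrix
\[
J(X_s)J_0^\top G^\circ(s)=\big(A_0+O(\sigma\br s^H)\big)G^\circ(s)=A_0G^\circ(s)+O(\sigma).
\]
Now \eqref{ibp} gives the second part of \eqref{firsttwo}.
\end{proof}

The next lemma says that the observation carries little information on the increments along the fibres. Let $v(s)$ be the variance under $\PP$ of a coordinate of $z_s$. Thus $v(s)=2\varrho(0)-2\varrho(s)$ for finite $s$, and $v(\infty)=\varrho(0)$.

\begin{lemma}\label{lem.along}
Let $\phi\in C_b^\infty(\R^d)$ and $s\in\R\cup\{\infty\}$. Let $u$ be a coordinate of $y_s$, of $z_s$ or, for finite $s$, of $\eta_s$. Let $\mathbf n\in\R^d$ be the $j$th unit vector if $u$ is the $j$th coordinate of $z_s$, and $\mathbf n=0$ in the other cases. Then
\[
\EW\big[\phi(X_0)\,\Pi_0\big(u\,z_s-v(s)\mathbf n\big)\big]=O(\sigma^\kappa\br s^{1+H}).
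\]
\end{lemma}

\begin{proof}
\emph{Step 1: decomposition into scales.} For $0<R\le R_*$, call $\psi$ an \emph{$R$-bump at $t_1$} if
\begin{equation}\label{bump}
|\psi^{(j)}(t_1+t)|\le CR^{H-j}\br{t/R}^{-2},\qquad j=0,1,2,\quad|t|\le\pi\ell .
\end{equation}
Such a function satisfies $\|\psi\|_{L^2}\le CR^{\beta/2}$ and, by interpolation, $\|\psi\|_\HH\le C$.

Let $R$ run over $R_*2^{-j}$, $j\ge0$. Put $\theta_{R_*}(k)=\varphi(R_*k)$, and $\theta_R(k)=\varphi(Rk)-\varphi(2Rk)$ for $R<R_*$. These functions sum to one. The functions $k\mapsto R^{-\beta}(\theta_R/\omega)(k/R)$ form a bounded family in $C_c^\infty$. Hence the kernel of $\theta_R/\omega$ is $R^{2H}\Psi_R(t/R)$, with $\Psi_R$ bounded in the Schwartz space. The periodizations of these kernels sum to $\varrho$, and $M_t=M(\varrho(\cdot-t))$. It follows that
\begin{equation}\label{decomp}
z_s=\sum_\psi w_\psi\,M(\psi),
\end{equation}
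where the sum is composed as follows. For each $R\le\br s$ there are an $R$-bump at $0$ and, if $s$ is finite, an $R$-bump at $s$, with $w_\psi=R^H$. For each $R>\br s$ there is, by the mean value theorem, a single $R$-bump at $0$, with $w_\psi=\br sR^{H-1}$.

Set $\psi(\infty)=0$. Then $\psi(s)-\psi(0)$ is the Gaussian covariance of corresponding coordinates of $z_s$ and $M(\psi)$. So the quantity in the lemma equals $\sum_\psi w_\psi\mathcal E(\psi)$, where
\[
\mathcal E(\psi)=\EW\Big[\phi(X_0)\,\Pi_0\big(u\,M(\psi)-(\psi(s)-\psi(0))\mathbf n\big)\Big]=O(\br s^H).
\]

\emph{Step 2: one scale.} We claim that also
\begin{equation}\label{onescale}
\mathcal E(\psi)=O\big(\sigma(R+\br s)^{\beta/2}\br s^H\big).
\end{equation}
We use a direction that follows the fibres. Put $P_t=\Pi((\varphi X)_t)$. Since $\varphi X-X=O(\sigma)$ at each time and $J\Pi=0$ on $\mathcal B$,
\begin{equation}\label{leak}
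J(X_t)P_t=O(\sigma),\qquad P_t=\Pi_0+O(\sigma\br t^H).
\end{equation}
The first two time derivatives of $\varphi M$ have bounded variance, and $\|D(\varphi X)_t\|^2\le Cv_L\le C$. The chain rule therefore gives
\[
\|P_t-P_{t'}\|_{\mathbb D^{1,p}}\le C_p\sigma|t-t'|^H,\qquad \|\partial_tP_t\|_{\mathbb D^{1,p}}+\|\partial_t^2P_t\|_{\mathbb D^{1,p}}\le C_p\sigma .
\]
Apply \eqref{ibp} with $F=\phi(X_0)u=O(\br s^H)$, letting $h$ run over the columns of $\psi P$. Let $t_1\in\{0,s\}$ be the centre of $\psi$. We estimate the four terms.
\begin{itemize}
\item By Lemma~\ref{lem.product} and Meyer's inequality, $\delta(\psi(P-P_{t_1}))=O(\sigma(1+R)^{\beta/2})$. By \eqref{malliavin}, $\delta(\psi P_{t_1})=P_{t_1}M(\psi)+O(\sigma R^H)$. Hence
\[
\delta(\psi P)=\Pi_0M(\psi)+O\big(\sigma(R+\br s)^{\beta/2}\big).
\]
\item Given $M$, the variable $\int_\T\eta\cdot J(X)h$ is centered Gaussian with variance at most $\int_\T\psi^2|J(X)P|^2$, because $\lambda\le1$. By \eqref{leak} it is $O(\sigma R^{\beta/2})$.
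\item By \eqref{leak}, $D_hY_t=O(\sigma R^H)$ uniformly in $t$. So $D_hy_s$ and $D_h\eta_s=-(\lambda D_hY)_s$ are $O(\sigma R^H)$, and so is $D_h\phi(X_0)$. The derivatives $D_hz_s$ form the matrix $(\psi(s)-\psi(0))\Pi_0+O(\sigma R^H\br s^H)$.
\item By \eqref{weight}, $D_h\log\Phi=O(\sigma R^H)$.
\end{itemize}
Together these prove \eqref{onescale}.

\emph{Step 3: summation.} The two bounds on $\mathcal E(\psi)$ imply $\mathcal E(\psi)=O(\sigma^\kappa(R+\br s)^{\kappa\beta/2}\br s^H)$. Since $H+\kappa\beta/2<1$ and $R$ runs over a geometric sequence,
\[
\sum_{R\le\br s}R^H\br s^{\kappa\beta/2}+\sum_{R>\br s}\br sR^{H-1+\kappa\beta/2}\le C\br s .
\]
The lemma follows.
\end{proof}

\begin{proposition}\label{prop.mean}
There is a common function $\widehat Y$ of $W$ such that, in each of the two models,
\[
\big\|\EW[Y_0]-\widehat Y\big\|_{L^2(\mathsf P)}\le C\big(\sigma^{1+\kappa}+\sigma\ell^{-1/2}\big).
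\]
\end{proposition}

\begin{proof}
Insert into \eqref{Q} the decomposition
\[
z_s=J_0^\top a(\sigma Y_0)^{-1}y_s+\Pi_0z_s+O(\sigma\br s^{2H}).
\]
By \eqref{moments} we get $Q=Q_0+Q_1+Q_2+O(\sigma)$, where $Q_j$ collects the terms with $j$ factors $\Pi_0z_s$.

The term $Q_0$ is an integral, against $K$ or $G$, of products of two coordinates of $y_s$, $\eta_s$ or $Y_0-W_0$. By \eqref{christoffel}, the coefficients of these products are functions of $\sigma Y_0$ or $\sigma W_0$ determined by $a$. Replacing $\sigma Y_0$ by $\sigma W_0$ makes them common, at a cost $O(\sigma)$. For finite $s$,
\[
y_s=\bar Y_s-\bar Y_0+e_s-e_0,\qquad \eta_s=(W-\lambda\bar Y)_s-(\lambda e)_s,\qquad Y_0-W_0=\bar Y_0-W_0+e_0 .
\]
By \eqref{yinfty}, $y_\infty=-\bar Y_0-e_0+O(\sigma\br\infty^{2H})$, and this last error contributes $O(\sigma)$ to $Q_0$. Each factor is thus a common term of order $\br s^H$, plus an integral of $e$ against a deterministic measure of bounded mass. By \eqref{firsttwo}, $\EW[Q_0]$ is common up to $O(\sigma)$.

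Lemma~\ref{lem.along} and \eqref{moments} give
\[
\EW[Q_1]=O(\sigma^\kappa),\qquad \EW[Q_2]=\frac12\int K(\dif s)\,v(s)\;\EW[b(X_0)]+O(\sigma^\kappa).
\]
Since $\omega^{-1}(\Id-\widehat K_{A_0})=\widehat G$, we have $\varrho(0)\Id-\int_\R K_{A_0}(s)\varrho(s)\dif s=G^\circ(0)$. Taking the atom into account,
\[
\frac12\int K(\dif s)\,v(s)=G^\circ(0)-\frac12\mu\varrho(0)\widehat G(0).
\]
With \eqref{yinfty}, the right side of \eqref{second} becomes
\[
\sigma G^\circ(0)\,\EW\big[(\Delta\pi-b)(X_0)\big]-\sigma\EW[Q_0]+\frac\sigma2\mu\varrho(0)\widehat G(0)\,\EW\big[b(X_0)-b(x)\big]+O(\sigma^{1+\kappa}).
\]
The first two terms are common up to $O(\sigma^2)$, because $\Delta\pi-b$ is a function of $\pi$ determined by $a$. The third term is $O(\sigma^2\mu R_*^{3H})=O(\sigma^2)$. Finally $\EW[Y_0]=\bar Y_0+\EW[e_0]$.
\end{proof}

\begin{proofof}{Proposition~\ref{prop.key}}
Choose one of the two localized models by a fair coin $\vartheta$, and return to the original units of \eqref{channel}. We have $\lambda_L=0$ and $0\le\partial_\ell\lambda_\ell(k)\le C\ell^{2H}$. Lemma~\ref{lem.immse} in the real Fourier basis and Bessel's inequality give
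\[
\frac{\dif}{\dif\ell}\mathcal I(\vartheta;W^\ell)\le C\ell^{2H}\int_0^{2\pi}\E\big|\E[\pi(X_t)\mid W^\ell,\vartheta]-\E[\pi(X_t)\mid W^\ell]\big|^2\dif t .
\]
The expectation can only increase if $\E[\pi(X_t)\mid W^\ell]$ is replaced by another function of $W^\ell$. We use the translates of $\sigma\widehat Y$. Since $\ell^{2H}\sigma^2=1$, Proposition~\ref{prop.mean} yields
\[
\sup_{\ell\ge L}\mathcal I(\vartheta;W^\ell)\le C\int_L^\infty\big(\ell^{-2H(1+\kappa)}+\ell^{-1-2H}\big)\dif\ell .
\]
By \eqref{kappa}, the right side tends to zero as $L\to\infty$.

As $\ell\to\infty$, the $k$th Fourier coefficient of $W^\ell$, divided by $\lambda_\ell(k)$, converges in probability to that of $\pi(X)$. By lower semicontinuity of mutual information, $\mathcal I(\vartheta;\pi(X))$ obeys the same bound. For large $L$ it is therefore less than $\log2$, and the laws of $\pi(X)$ in the two localized models are not mutually singular. Nor are their restrictions to $[0,1]$. By Lemma~\ref{lem.equiv}(iii), and because $X$ stays in $V^i$, these restrictions are absolutely continuous with respect to the two measures in the proposition.
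\end{proofof}

\section{Observable functions with Hurst parameter $H\in(\frac14,1)$}\label{sec.above}

We record three facts that hold for every $H$. First, a function observable from finitely many observable functions is observable. Second, $g$ is observable if each integral $\int_{t_1}^{t_2}g(X_t)\dif t$, with $t_1<t_2$ interior to $I$, is a limit in probability on $\{X(I)\subset U\}$ of functionals of $f(X)$. To see this, pass to subsequences and differentiate. Third, a continuous function that is constant on the joint level sets of countably many observable functions is observable. Indeed, it is a continuous function of them on each compact subset of $U$, and hence a Borel function of them on $U$.

\begin{lemma}\label{lem.gamma}
For every $H\in(0,1)$, if $g$ and $g'$ are smooth and observable, then so is $\Gamma(g,g')$.
\end{lemma}

\begin{proof}
Take $X=\xi+B$. By self-similarity and the ergodic theorem, for every $t_1<t_2$,
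\[
h^{-2H}\int_{t_1}^{t_2}(X_{t+h}-X_t)(X_{t+h}-X_t)^\top\dif t\to(t_2-t_1)\Id\quad\text{in }L^1\text{ as }h\to0 .
\]
Apply Taylor's formula and approximate the continuous weight $\nabla g(X_t)\otimes\nabla g'(X_t)$ by step functions. On $\{X(I)\subset U\}$ this gives, in probability,
\[
h^{-2H}\int_{t_1}^{t_2}\big(g(X_{t+h})-g(X_t)\big)\big(g'(X_{t+h})-g'(X_t)\big)\dif t\to\int_{t_1}^{t_2}\Gamma(g,g')(X_t)\,\dif t .\qedhere
\]
\end{proof}

\begin{proofof}{Theorem~\ref{thm.main}}
By Lemma~\ref{lem.gamma}, the countably many elements of $\mathcal A$ are observable. This proves sufficiency.

For necessity let $x^0\sim x^1$ be points of $V$. We claim that there is a map $\pi=(\pi_1,\dots,\pi_r)$ with components in $\mathcal A$ and independent gradients such that, near both points,
\begin{equation}\label{factor}
f=\tilde f\circ\pi,\qquad \Gamma(\pi_j,\pi_k)=a_{jk}\circ\pi,
\end{equation}
with the same functions $\tilde f$ and $a$.

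Near a regular point, choose $\pi$ whose gradients form a basis of the span of all gradients from $\mathcal A$. Complete $\pi$ to a system of coordinates. On a small coordinate box, each $u\in\mathcal A$ has the form $\tilde u\circ\pi$. Taking $V$ inside this box proves the claim in the first case of the theorem.

In the analytic case choose $\pi$ at $x^0$. All Gram matrices of gradients from $\mathcal A$ agree at $x^0$ and $x^1$, so $\pi$ is also a valid choice at $x^1$. Thus $u=\tilde u^i\circ\pi$ near $x^i$, with $\tilde u^i$ analytic. The vector fields
\[
\mathcal D_j=\sum_k\big(\Gamma(\pi,\pi)^{-1}\big)_{jk}\,\Gamma(\pi_k,\cdot)
\]
act on functions of $\pi$ as the partial derivatives. Applied repeatedly to $u$, they produce rational expressions in elements of $\mathcal A$, whose denominators are powers of $\det\Gamma(\pi,\pi)$. These expressions agree at $x^0$ and $x^1$. So $\tilde u^0$ and $\tilde u^1$ have the same Taylor series, and the claim follows.

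Suppose now that $g$ is observable and $g(x^0)\ne g(x^1)$. Choose neighbourhoods $V^i\subset V$ of $x^i$ on which \eqref{factor} holds and which $g$ maps into disjoint open sets. By \eqref{factor}, $g(X_{t_0})$ is the same Borel functional of $\pi(X)$ on both events $\{X(I)\subset V^i\}$. The two measures in Proposition~\ref{prop.key} are then mutually singular, a contradiction. If $r=0$ the contradiction is immediate, since $f(X)$ is the same constant path on both events.
\end{proofof}

\section{Observable functions with Hurst parameter $H\in(0,\frac14]$}\label{sec.below}

In the next lemma and in the proof of Theorem~\ref{thm.graph}, $X$ is the stationary process of Lemma~\ref{lem.equiv}(ii). Fix $0<t_1<t_2<1$ and $0=s_0\le s_1\le\dots\le s_n$. Put $d_{ij}=|s_i-s_j|^{2H}$ and
\[
\Psi(x_0,\dots,x_n)=\prod_{j=1}^n\big(g_j(x_j)-g_j(x_0)\big),\qquad \mathcal L=-\frac12\sum_{0\le i<j\le n}d_{ij}\,\nabla_{x_i}\cdot\nabla_{x_j}.
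\]
For small $h>0$ we consider the statistic $U_h$ and the coefficients $\alpha_k$ given by
\[
U_h=\int_{t_1}^{t_2}\Psi(X_{t+hs_0},\dots,X_{t+hs_n})\,\dif t,\qquad \alpha_k=\frac1{k!}\int_{t_1}^{t_2}(\mathcal L^k\Psi)(X_t,\dots,X_t)\,\dif t .
\]

\begin{lemma}\label{lem.expansion}
Let $H<\frac12$ and $g_1,\dots,g_n\in C_c^\infty(\R^d)$. For every $N\ge1$,
\[
U_h=\sum_{k=0}^Nh^{2Hk}\alpha_k+h^{nH+1/2}\,\Xi_h+\Xi_h',
\]
where $\|\Xi_h'\|_{L^2}\le Ch^{(2N+1)H}$ and $|\E[\Xi_h\Xi_{h'}]|\le C(h/h')^{1/2-H}$ for $h\le h'$.
\end{lemma}

\begin{proof}
Put $z_j=X_{t+hs_j}-X_t$ and expand $\Psi(X_t,X_t+z_1,\dots,X_t+z_n)$ in $z$ up to degree $2N$. The remainder has $L^2$-norm at most $Ch^{(2N+1)H}$. Each term is a function $\phi(X_t)$, with $\phi\in C_b^\infty$, times a monomial in $z$ of degree at least $n$.

Repeated use of the second identity in \eqref{malliavin}, which is Wick's rule, writes such a term as a finite sum. In each summand some factors of the monomial are paired with each other, and some are paired with $X_t$ and differentiate $\phi$. The remaining $q\ge0$ factors are free and form a $q$-fold divergence. In each coordinate the covariances are
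\[
\E[z_iz_j]=\tfrac12h^{2H}(d_{0i}+d_{0j}-d_{ij}),\qquad \E[z_iX_t]=-\tfrac12h^{2H}d_{0i}.
\]
The summands with $q=0$ are therefore obtained by applying to the Taylor polynomial, at $z=0$, the exponential series of $h^{2H}$ times
\[
\frac14\sum_{i,j\ge1}(d_{0i}+d_{0j}-d_{ij})\nabla_{z_i}\cdot\nabla_{z_j}-\frac12\sum_{i\ge1}d_{0i}\nabla_{z_i}\cdot\nabla_x .
\]
Since $\nabla_{z_i}=\nabla_{x_i}$ and $\nabla_x=\sum_{j\ge0}\nabla_{x_j}$, this operator is $\mathcal L$. Its $k$th power contains between $k$ and $2k$ derivatives in $z$. So the series is finite, its terms with $k\le N$ integrate to $h^{2Hk}\alpha_k$, and the other terms go into $\Xi_h'$.

A summand with $q\ge1$ is a constant multiple of $h^{pH}F_h(t)$, where $p\ge n$ and
\[
F_h(t)=\delta^q\big(\phi(X_t)\,\psi_1\otimes\dots\otimes\psi_q\big).
\]
Here $\phi\in C_b^\infty$, and each $\psi_l$ represents a coordinate of a normalized increment $h^{-H}z_j$. Let $F'_{h'}(t')$ be another such variable, with $h\le h'$. By duality, $\E[F_h(t)F'_{h'}(t')]$ is a finite sum of terms in which each free factor of one variable is paired with a free factor of the other, or with the argument of its function $\phi$. All these covariances are bounded. Each term contains either a factor $\rho_0$, or both a factor $\rho_1$ and a factor $\rho_2$, of the following forms (written for one coordinate):
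\begin{gather*}
\rho_0=(hh')^{-H}\E\big[(X_{t+hs}-X_t)(X_{t'+h's'}-X_{t'})\big],\\
\rho_1=h^{-H}\E\big[(X_{t+hs}-X_t)X_{t'}\big],\qquad \rho_2=h'^{-H}\E\big[(X_{t'+h's'}-X_{t'})X_t\big].
\end{gather*}
Translating a function by $hs$ changes it in $L^1$ by at most $hs$ times its total variation. The function $|u|^{2H}$ has locally bounded variation, and $|u+h's'|^{2H}-|u|^{2H}$ has supremum norm and total variation at most $Ch'^{2H}$. Therefore
\[
\int|\rho_0|\,\dif t\le Ch^{1-H}h'^H,\qquad \int|\rho_1|\,\dif t\le Ch^{1-H},\qquad |\rho_2|\le Ch'^H .
\]
It follows that
\[
\iint\big|\E[F_h(t)F'_{h'}(t')]\big|\,\dif t\,\dif t'\le C(hh')^{1/2}(h/h')^{1/2-H}.
\]
The summands with $q\ge1$ thus give the term $h^{nH+1/2}\Xi_h$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm.graph}}
On $\{X(I)\subset U\}$, the statistic $U_h$ is a functional of the record. On the event that $X$ stays in a given compact subset of $U$, both $U_h$ and $\alpha_k$ are unchanged when the $g_j$ are cut off outside a neighbourhood of that set. So Lemma~\ref{lem.expansion} can be used to prove convergence in probability.

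We first recover $\alpha_N$. Choose $c_0,\dots,c_N$ such that $\sum_lc_l2^{2Hkl}$ equals $0$ for $0\le k<N$ and $1$ for $k=N$. Then
\[
h^{-2HN}\sum_{l=0}^Nc_lU_{2^lh}=\alpha_N+h^{1/2-H(2N-n)}\sum_{l=0}^Nc_l2^{l(nH+1/2)}\,\Xi_{2^lh},
\]
up to an error of $L^2$-norm at most $Ch^H$. The power of $h$ on the right is bounded by hypothesis. Average over $h=2^{-j}$, $j_0<j\le2j_0$. The covariances of the $\Xi_{2^{-j}}$ decay geometrically, so the average tends to $\alpha_N$ in $L^2$ as $j_0\to\infty$. Hence $\alpha_N$ is a functional of the record for every choice of $s=(s_1,\dots,s_n)$.

If $\GG$ is the double edge, take $s_1=s_2=1$. On the diagonal, $\mathcal L^2\Psi=-\frac12\tr(\nabla^2g_1\nabla^2g_2)$, and the proof is complete.

Otherwise let $\GG_{ij}$ be the multiplicity of the edge $ij$. Connectedness gives $N\ge\GG_{ij}+n-2$, so
\[
2H\GG_{ij}\le H(2N-n)+H(4-n)\le\tfrac12+2H\le1 .
\]
Equality throughout would force $n=2$, $H=\frac14$ and $\GG_{12}=2$. Thus $2H\GG_{ij}<1$ for every edge.

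Expanding $\mathcal L^N$, we have $\alpha_N=\sum_{\mathbf m}w_{\mathbf m}(s)\,\alpha_{\mathbf m}$. Here $\mathbf m$ runs over the loopless multigraphs on $\{0,\dots,n\}$ with $N$ edges, the variables $\alpha_{\mathbf m}$ do not depend on $s$, and
\[
w_{\mathbf m}(s)=\prod_{i<j}(s_j-s_i)^{2H\mathbf m_{ij}} .
\]
Regard $\GG$ as such a multigraph, with $0$ isolated. Then $\alpha_\GG$ is a nonzero multiple of $\int_{t_1}^{t_2}\GG(g_1,\dots,g_n)(X_t)\dif t$. It suffices to show that $w_\GG$ is not in the span of the other $w_{\mathbf m}$. A finite linear combination of values of $\alpha_N$ will then equal $\alpha_\GG$.

A linear relation among the $w_{\mathbf m}$ continues analytically to the complement of the hyperplanes $s_i=s_j$ in $\mathbb C^n$. Let $\mathcal T_{ij}$ be continuation along a loop that winds once around $s_i=s_j$ and around no other hyperplane. It multiplies $w_{\mathbf m}$ by $e^{4\pi\mi H\mathbf m_{ij}}$. For each $\mathbf m\ne\GG$ there is a pair $ij$ with $\mathbf m_{ij}<\GG_{ij}$, and then $0<2H(\GG_{ij}-\mathbf m_{ij})<1$. So $\mathcal T_{ij}-e^{4\pi\mi H\mathbf m_{ij}}$ annihilates $w_{\mathbf m}$ and multiplies $w_\GG$ by a nonzero number. Applying all these operators shows that $w_\GG$ is not in the span.
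\end{proofof}

\begin{lemma}\label{lem.invariants}
Let $f,f':\R^d\to\R^m$ be polynomial maps with $f(0)=f'(0)$. Suppose that $\GG(f_{j_1},\dots,f_{j_n})(0)=\GG(f'_{j_1},\dots,f'_{j_n})(0)$ for all connected loopless multigraphs $\GG$ and all indices. Then $f=f'\circ O$ for some orthogonal matrix $O$.
\end{lemma}

\begin{proof}
By the first fundamental theorem for the orthogonal group (\cite{weyl}), the invariant polynomials in the tensors $\nabla^kf_j(0)$, $k\ge1$, are spanned by complete contractions. These correspond to multigraphs that may have loops. Invariant polynomials separate the orbits of a compact group, so it remains to eliminate the loops.

Contract $\nabla^kf_j(0)$ with a second copy of itself over $k-1$ indices, and sum over $j$ and $k\ge1$. This gives a nonnegative matrix $\Sigma$, whose kernel consists of the vectors that annihilate all the tensors. Define $\Sigma'$ in the same way. Choose a polynomial $p$ with $p(0)=0$ that equals $1$ at the nonzero eigenvalues of $\Sigma$ and $\Sigma'$. A trace over two indices of $\nabla^kf_j(0)$ equals their contraction with $p(\Sigma)$, and likewise for $f'$. Inserting a positive power of $\Sigma$ into a loop places new vertices on it. Thus every complete contraction is a linear combination of products of connected loopless ones, with the same coefficients for $f$ and $f'$.
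\end{proof}

\begin{proofof}{Theorem~\ref{thm.poly}}
If $S\in\mathrm{Sym}(f)$, then $SX$ satisfies (E) and $f(SX)=f(X)$. An observable $g$ therefore satisfies $g(SX_t)=g(X_t)$ almost surely, and $g\circ S=g$ by continuity.

For the converse, note that the graph equalities in Lemma~\ref{lem.invariants} are polynomial equations in the coefficients of $(f,f')$. For fixed $d$, $m$ and degree, Hilbert's basis theorem shows that finitely many of them imply the rest. Choose $H_0\le\frac14$ so that Theorem~\ref{thm.graph} applies to these finitely many graphs. For $H\le H_0$ the corresponding functions are observable. Suppose that they, and $f$, agree at $x$ and $x'$. Applying the lemma to $f(x+\cdot)$ and $f(x'+\cdot)$ gives an element of $\mathrm{Sym}(f)$ that maps $x$ to $x'$. Every continuous invariant function is therefore observable.

Now let the degree be at most two and $H\le\frac14$. By the same reasoning, it is enough to show that all the functions $\GG(f_{j_1},\dots,f_{j_n})$ are observable. They vanish unless $\GG$ is a cycle or a path, and cycles give constants.

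Write $f_j(x)=\frac12\tilde x^\top P_j\tilde x$, where $\tilde x=(x,1)$ and $P_j$ is symmetric. Define the associative product $P\star P'=P\,\mathrm{diag}(\Id,0)\,P'$. The path on $n$ vertices gives $\tilde x^\top(P_{j_1}\star\dots\star P_{j_n})\tilde x$. Let $\mathcal J$ be the linear space of symmetric matrices $P$ for which $\tilde x^\top P\tilde x$ is observable. It contains the $P_j$. By Theorem~\ref{thm.graph}, applied to the edge and to the path on four vertices, it is closed under the operations
\[
(P,P')\mapsto P\star P'+P'\star P,\qquad (P,P',P'',P''')\mapsto P\star P'\star P''\star P'''+P'''\star P''\star P'\star P .
\]
The theorem of \cite{cohn} states that, in a free associative algebra over a field of characteristic other than two, the sum of a word and its reversal is a Jordan polynomial in the generators and in such sums for words of length four. So $\mathcal J$ contains the symmetric part of every $P_{j_1}\star\dots\star P_{j_n}$, as required.
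\end{proofof}

\begin{remark}
For quadratic forms, the span of $\mathcal A$ is the Jordan algebra generated by their matrices. The transition at $H=\frac14$ replaces it by the symmetric part of the associative algebra that they generate. The connection between Jordan algebras of quadratic forms and Riemannian foliations, which include the Hopf fibrations, is developed in \cite{mr}.
\end{remark}

\begin{proofof}{Corollary~\ref{cor}}
(i) In polar coordinates one finds $|\nabla f|^2=1$ and $\Delta f=(|z|^2-1)^{-1/2}$. So $\mathcal A$ consists of $f$ and constants, and every point is regular. As $f$ is analytic, Theorem~\ref{thm.main} gives the claim for $H>\frac14$. The Hessian of $f$ annihilates $\nabla f$, so it has rank one and
\[
\tr(\nabla^2f\,\nabla^2f)=(\Delta f)^2=\frac1{|z|^2-1}.
\]
For $H\le\frac14$ this function is observable by Theorem~\ref{thm.graph}. It determines $|z|$, and then $f$ determines $\arg z$.

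(ii) We recall the standard description of the map. Its components are $x^\top P_jx$, where $P_1,\dots,P_9$ are symmetric, orthogonal and anticommuting. These matrices generate the full matrix algebra, $|f(x)|=|x|^2$, and the fibres in $U$ are seven-dimensional spheres. Hence $\mathrm{Sym}(f)=\{\pm\Id\}$, and Theorem~\ref{thm.poly} gives the claim for $H\le\frac14$. By anticommutation, $\mathcal A$ consists of multiples of the $f_j$ and of $|x|^2=|f(x)|$. The nine vectors $P_jx$ are orthogonal, so every point of $U$ is regular, and the classes of $\sim$ are the fibres of $f$. Theorem~\ref{thm.main} gives the claim for $H>\frac14$.
\end{proofof}

\section{Appendix}

We use the notation of Section~\ref{sec.mean}, and write $\Delta_wF=F(\cdot+w)-F$.

\begin{lemma}\label{lem.kernel}
Uniformly in $R_*\ge1$ and in $A$ in the range of $a$, we have $|G_A(s)|+|K_A(s)|\le C\br s^{-1-\beta}$.
\end{lemma}

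\begin{proof}
The matrix $\omega+\lambda A$ is uniformly positive definite. Indeed, it is at least $\mu+(1-\mu)A$ for $|k|\le1$, and at least $|k|^\beta$ for $|k|\ge1$. Moreover $|\omega^{(j)}(k)|\le C_j(R_*^{-2}+k^2)^{(\beta-j)/2}$. Let $F$ be $\widehat G_A$ or $\widehat K_A$. It follows that
\[
|F^{(j)}(k)|\le C_j(1+|k|^{\beta-j})\quad(0<|k|\le2),\qquad |F^{(j)}(k)|\le C_j|k|^{-\beta}\quad(|k|\ge2).
\]
The case $j=0$ shows that the kernels are bounded. For large $|s|$ put $w=\pi/|s|$. The kernel at $s$ is then bounded by $C\|\Delta_w^5F\|_{L^1}$. The bound with $j=5$ shows that the region $|k|\ge10w$ contributes at most $Cw^{1+\beta}$. With $j=\lceil\beta\rceil$, the region $|k|\le10w$ contributes at most $Cw^j\int_{|k|\le15w}|F^{(j)}|\le Cw^{1+\beta}$.
\end{proof}

\begin{lemma}\label{lem.product}
Let $p\ge2$ and let $\psi$ be an $R$-bump at $t_1$. Let $g$ be a smooth random function on $\T$, with values in a Hilbert space, such that
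\[
g_{t_1}=0,\qquad \|g_t-g_{t'}\|_{L^p}\le|t-t'|^H,\qquad \|\partial_tg_t\|_{L^p}+\|\partial_t^2g_t\|_{L^p}\le1 .
\]
Then $\big(\E\|\psi g\|_\HH^p\big)^{1/p}\le C(1+R)^{\beta/2}$.
\end{lemma}

\begin{proof}
Put $F=\psi g$ and let $[\,\cdot\,]$ be the norm of $L^2(\T;L^p)$. We have $\omega\le C(\mu+|k|^\beta)$, and $|k|^\beta$ is a constant multiple of $\int_\R|e^{\mi kw}-1|^4|w|^{-1-\beta}\dif w$. By Parseval's identity and Minkowski's inequality,
\begin{equation}\label{besov}
\big(\E\|F\|_\HH^p\big)^{2/p}\le C\mu[F]^2+C\int_\R[\Delta_w^2F]^2\,|w|^{-1-\beta}\dif w .
\end{equation}
If $R\le1$, then \eqref{bump} gives $[F]\le CR^{\beta/2}$ and $[F'']\le CR^{\beta/2-2}$. So $[\Delta^2_wF]\le CR^{\beta/2}\min(1,w^2/R^2)$, and \eqref{besov} is bounded.

If $R\ge1$, then $[F]\le CR^{\beta/2+H}$ and $[F'']\le CR^{\beta/2}$. For $1\le|w|\le R$, the identity $\Delta_wF=\psi(\cdot+w)\Delta_wg+g\Delta_w\psi$ gives
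\[
[\Delta_wF]\le CR^{\beta/2}\big(|w|^H+R^{H-1}|w|\big)\le CR^{\beta/2}|w|^H .
\]
For $|w|\ge R$ the same estimate follows from the bound on $[F]$. Thus $[\Delta_w^2F]\le CR^{\beta/2}\min(w^2,|w|^H)$. Since $2H<\beta<4$ and $\mu R^{2H}\le1$, the right side of \eqref{besov} is at most $CR^\beta$.
\end{proof}

\end{document}
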